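\documentclass[12pt,fleqn]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}

\let\eps\varepsilon
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\Bcal}{\mathcal{B}}
\newcommand*{\Scal}{\mathcal{S}}
\newcommand*{\one}{\mathbf{1}}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}
\allowdisplaybreaks

\title{WEF1 and Almost Pareto Optimal Allocations\\ of Mixed Manna}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider dividing indivisible goods and chores among agents with additive valuations
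and arbitrary entitlements. Weighted envy-freeness up to one item (WEF1) is compatible
with fractional Pareto optimality (fPO) for two agents, but not for three.
We show that for any number of agents, WEF1 costs each agent at most two items.
Precisely, there are a WEF1 allocation and an fPO allocation such that, in moving from the latter
to the former, no agent loses more than the value of one of her goods plus her disutility
for the worst chore in the instance. Both allocations can be found in polynomial time
when the number of agents is fixed.
We also show that if some allocation gives everyone non-negative value,
then exact Pareto optimality is compatible with weak WEF1,
and hence with EF1 when entitlements are equal.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When $m$ indivisible items are shared among $n$ agents, we would like the outcome
to be both fair and efficient. Whether the two goals can be met together
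depends on what kind of items are being shared.

In a \emph{mixed manna}, some items are desirable and others are burdensome,
and the agents may disagree about which are which.
Partners who dissolve a firm, for instance, must divide its debts and unfinished contracts
along with its assets. The partners may also own different fractions of the firm,
in which case they have \emph{unequal entitlements}.

To model this, we give each agent $i$ an additive valuation $v_i$, whose values may have
either sign, and an entitlement $w_i > 0$. An allocation $A = (A_1, \ldots, A_n)$ is
\emph{weighted envy-free up to one item} (WEF1) if for all agents $i \neq j$,
\[ \frac{v_i(A_i \setminus S)}{w_i} \ge \frac{v_i(A_j \setminus S)}{w_j}
\quad\text{for some } S \subseteq A_i \cup A_j \text{ with } |S| \le 1. \]
It is \emph{fractionally Pareto optimal} (fPO) if no other division of the items,
even one that splits them, helps some agent without hurting another.

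Garg and Sharma \cite{gs} gave polynomial-time algorithms that achieve WEF1+fPO for two agents,
and a weaker fairness notion, WEF1T, for any number of agents.
Teh \cite{teh} and Lin, Liu, Tao, and Zhou \cite{lltz} have since shown that WEF1 itself
can always be achieved in polynomial time.
On the other hand, Mackenzie and Suzuki \cite{ms} found a three-agent instance
with no WEF1+fPO allocation. So beyond two agents, WEF1 is attainable,
but only by giving up some efficiency.

The general existence theorems do not bound this loss, and it can be large.
Take two agents with equal entitlements, $4k$ goods worth $3$ to both,
and $4k$ goods worth $1$ to the first agent and $2$ to the second.
Here the algorithm of \cite{lltz} is round robin and gives the agents values $(8k, 10k)$,
although $(9k, 11k)$ is feasible. Thus both agents forgo the value of $\Omega(m)$ items.
In this paper, we ask how much efficiency really has to be given up.

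\subsection{Our Results}

Our main result (Theorem~\ref{thm:main}) is that two items per agent suffice.
For every additive mixed manna instance, there are a WEF1 allocation $A$
and an integral fPO allocation $X$ such that every agent $i$ has
\[ v_i(A_i) \ge v_i(X_i) - v_i(g) - |v_i(c)|, \]
where $g$ is her best good in $X_i$ and $c$ is her worst chore in the instance
(a term is dropped if there is no such item).
The number of items lost does not depend on $n$, on $m$, or on the entitlements,
and the bound is optimal up to an absolute constant factor (Example~\ref{ex:no-fpo}).
This strengthens the existence theorems of \cite{teh,lltz}, and extends the two-agent
theorem of \cite{gs} to any number of agents, up to this loss.
The allocations can be computed in polynomial time when $n$ is fixed.
For unrestricted $n$, we prove existence only.

The proof has two parts. In Section~\ref{sec:level}, we find a market equilibrium in which
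all agents' budgets, per unit of entitlement, are close to a common level.
In Section~\ref{sec:wef1}, we turn this equilibrium into a WEF1 allocation
without letting anyone fall far below the level.
The main new ingredient is Algorithm~\ref{algo:neg}, which does this when the level is negative.

In Section~\ref{sec:po}, we consider instances where some allocation gives every agent
non-negative value. This holds, e.g., if even one agent values the whole manna non-negatively.
For such instances, we show that an exactly Pareto optimal (PO) and weakly WEF1 (WWEF1)
allocation exists (Theorem~\ref{thm:po}).
With equal entitlements, this gives EF1+PO for any number of agents,
which answers a question of \cite{aciw,gs} on this class of instances.

\subsection{Related Work}

WEF1+PO allocations exist when all items are goods \cite{ckmpsw,bkv,cisz}
and when all items are chores \cite{mahara}.
Table~\ref{table:results} lists the results for mixed manna that are closest to ours.

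\begin{table}[htb]
\centering
\caption{Fairness and efficiency for additive mixed manna.
Entitlements are arbitrary unless stated otherwise.
See Definition~\ref{defn:almost} for fPO[1,1].}
\label{table:results}
\vspace{0.5em}
\small
\begin{tabular}{ccccc}
\toprule
fairness & efficiency & restriction & status & reference
\\ \midrule
WEF1T & -- & -- & polytime & \cite{gs}
\\ WEF1 & fPO & $n=2$ & polytime & \cite{gs}
\\ WEF1 & -- & -- & polytime & \cite{teh,lltz}
\\ WEF1T & fPO & -- & exists & \cite{lltz}
\\ WEF[1,1] & fPO & -- & PPAD-complete & \cite{ppad}
\\ EF1 & fPO & $n=3$, equal entitlements & may not exist & \cite{ms}
\\ \midrule
WEF1 & fPO[1,1] & -- & exists & Theorem~\ref{thm:main}
\\ WEF1 & fPO[1,1] & fixed $n$ & polytime & Theorem~\ref{thm:main}
\\ WWEF1 & PO & non-negative instance & exists & Theorem~\ref{thm:po}
\\ \bottomrule
\end{tabular}
\end{table}

Earlier results that combine fairness and efficiency for general mixed manna
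keep efficiency exact and weaken fairness.
Envy may be eliminated by reallocating several items \cite{bhss,im},
by adding an item to or removing an item from one's own bundle \cite{bv},
by transferring an item \cite{lltz}, or by removing both a good and a chore (WEF[1,1]) \cite{ppad}.
Weighted proportionality up to one item is also compatible with fPO \cite{ams}.
EF1+PO is known for two agents \cite{aciw} and for some restricted valuations \cite{lmm}.
We keep WEF1 exact and weaken efficiency.
For goods with non-additive valuations, multiplicative relaxations of PO
have been studied in the same spirit \cite{bs,ms}.
Teh \cite{teh} showed that the utilitarian price of WEF1 is infinite.
This does not conflict with our result, since an fPO allocation need not have high utilitarian welfare.

We borrow several techniques. Fixed-point arguments over welfare weights
were used in \cite{im,bhss,mahara,bv,lltz}, and rounding along a forest of tied items
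is standard (see, e.g., \cite{ams}). Grouping items into \emph{meta-goods} is due to
Aziz, Lu, Mackenzie, and Suzuki \cite{alms}, and was developed further in \cite{bobw,teh,lltz}.
We point out other borrowed ideas where they are used.

\section{Preliminaries}
\label{sec:prelims}

We write $[n] := \{1, \ldots, n\}$, $x^+ := \max(x, 0)$, and $\one := (1, \ldots, 1)$.

\subsection{Fair Division Instances}

An instance consists of agents $[n]$, a set $M$ of $m$ items,
additive valuations $v_i: 2^M \to \R$, and entitlements $w_i > 0$.
In statements about running time, all numbers are rationals written in binary.
An \emph{allocation} is a partition $(A_1, \ldots, A_n)$ of $M$ into possibly empty bundles.
In a \emph{fractional allocation}, items may be split, and values extend linearly.

As in \cite{gs}, an item $o$ is a \emph{good}, \emph{neutral}, or a \emph{chore}
according to whether $\max_i v_i(o)$ is positive, zero, or negative.
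Let $C$ be the set of chores. For $S \subseteq M$, let
\[ \gamma_i(S) := \max\big(\{0\} \cup \{v_i(o) : o \in S\}\big),
\quad \delta_i(S) := \max\big(\{0\} \cup \{-v_i(c) : c \in S \cap C\}\big). \]
These measure agent $i$'s best good and worst chore in $S$.

\subsection{Fairness}

\begin{definition}
Agent $i$'s \emph{envy} towards agent $j$ in allocation $A$ is
$e_{ij} := v_i(A_j)/w_j - v_i(A_i)/w_i$.
Call an item $o$ \emph{relevant} to $(i, j)$ if $o \in A_j$ and $v_i(o) > 0$,
or if $o \in A_i$ and $v_i(o) < 0$.
Allocation $A$ is WEF1, WWEF1, or WEF1T if, whenever $e_{ij} > 0$,
some relevant item $o$ satisfies the corresponding condition:
\begin{enumerate}
\item WEF1: $v_i(A_i \setminus \{o\})/w_i \ge v_i(A_j \setminus \{o\})/w_j$.
\item WWEF1: $e_{ij} \le |v_i(o)| / \min(w_i, w_j)$.
\item WEF1T: $e_{ij} \le |v_i(o)|\,(1/w_i + 1/w_j)$.
\end{enumerate}
\end{definition}

Each notion implies the next. WWEF1 was introduced for goods in \cite{cisz}.
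For equal entitlements, WEF1 and WWEF1 coincide and are called EF1.

\subsection{Efficiency}

An allocation $A$ is \emph{PO} if no allocation gives every agent $i$ at least $v_i(A_i)$
and some agent strictly more. It is \emph{fPO} if no fractional allocation does so.

\begin{definition}
\label{defn:almost}
An allocation $A$ is \emph{fPO up to one good and one chore} (fPO[1,1])
if there is an fPO allocation $X$, called a \emph{witness}, such that
\begin{equation}
\label{eq:loss}
v_i(A_i) \ge v_i(X_i) - \gamma_i(X_i) - \delta_i(C) \quad\text{for all } i \in [n].
\end{equation}
\end{definition}

None of the above notions changes when a valuation is multiplied by a positive constant.

A vector $\lambda \in \R^n_{>0}$ defines the \emph{price} $p_o := \max_i \lambda_i v_i(o)$
of each item $o$. Agents attaining this maximum are the \emph{top bidders} for $o$,
and the \emph{bid graph} is the bipartite graph that joins each item to its top bidders.
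We say that $\lambda$ \emph{supports} an allocation $X$ if every item is held by a top bidder.
Then $(X, p)$ is a market equilibrium in the sense of \cite{gs}.
An allocation is supported by $\lambda$ iff it maximizes $\sum_i \lambda_i v_i(X_i)$.
It then also maximizes this sum over fractional allocations, so it is fPO.
If $\one$ supports $X$, then
\begin{equation}
\label{eq:owner}
v_k(S) \le v_i(S) \quad\text{for all agents } i, k \text{ and all } S \subseteq X_i.
\end{equation}

\subsection{Meta-Goods}

A \emph{meta-good} is a non-empty set $B$ of items such that $v_i(B) \ge 0$ for some agent $i$.
It is \emph{irreducible} if there is no $o \in B$ for which both $\{o\}$ and $B \setminus \{o\}$
are meta-goods. By splitting repeatedly, we can partition any meta-good into irreducible ones
in polynomial time. Versions of the next lemma appear in \cite{teh,lltz}.

\begin{lemma}
\label{lem:meta}
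\leavevmode
\begin{enumerate}
\item[(a)] If $B$ is an irreducible meta-good and $v_i(B) > 0$,
then $v_i(g) \ge v_i(B)$ for some $g \in B$.
\item[(b)] Suppose disjoint irreducible meta-goods are distributed among some of the agents,
each going to an agent who values it non-negatively. If the distribution is WEF1
when each meta-good $B$ is treated as one item of value $u_i(B) := v_i(B)^+$,
then the resulting bundles of original items are WEF1 among these agents.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Pick $g \in B$ with $v_i(g) > 0$. Then $\{g\}$ is a meta-good, so $B \setminus \{g\}$ is not.
Hence $v_i(B \setminus \{g\}) \le 0$.

(b) Let $A_i$ be agent $i$'s bundle. Then $v_i(A_i) = u_i(A_i)$ and $v_i(A_j) \le u_i(A_j)$.
So if $i$ envies $j$ under $v_i$, she also does under $u_i$, and $j$ holds a meta-good $B$
with $u_i(B) > 0$ and $u_i(A_i)/w_i \ge (u_i(A_j) - u_i(B))/w_j$.
The item $g \in B$ from (a) satisfies $v_i(A_j \setminus \{g\}) \le u_i(A_j) - u_i(B)$.
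\end{proof}

\section{Market Equilibria with a Common Level}
\label{sec:level}

In this section, we construct the witness. We first show how to remove degeneracies from an instance.
Then we use a fixed-point theorem to get a suitable distribution over equilibria, and round it.

\subsection{Non-Degenerate Instances}

A \emph{cycle} consists of $r \ge 2$ distinct agents $i_1, \ldots, i_r$ and distinct items
$o_1, \ldots, o_r$ such that for each $q \in [r]$, the values $v_{i_q}(o_q)$ and $v_{i_{q+1}}(o_q)$
are non-zero and have the same sign (here $i_{r+1} := i_1$).
Its \emph{ratio} is $\prod_q v_{i_q}(o_q)/v_{i_{q+1}}(o_q)$.
An instance is \emph{non-degenerate} if it has no neutral items and no cycle of ratio $1$.
In such an instance, all prices are non-zero, and a cycle in a bid graph would have ratio $1$.
So every bid graph is a forest.

The next two lemmas use standard arguments (see \cite{brs,ssh}).

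\begin{lemma}
\label{lem:perturb}
Consider an instance without neutral items. Let $Z$ be a set of non-zero entries of the matrix
$(v_i(o))$ such that every cycle uses an entry of $Z$. Number these entries $1, \ldots, |Z|$,
and multiply entry $z$ by $1 - \eta^z$. For all small enough $\eta > 0$,
the new instance is non-degenerate, and every allocation supported by some vector in the new instance
is supported by some vector in the old one.
For rational input, $\log(1/\eta)$ can be polynomial in the input size.
\end{lemma}
\begin{proof}
Let $\eta \le 1/4$, so that $\eta^z \le |\ln(1-\eta^z)| \le 2\eta^z$.
The logarithm of a cycle's ratio changes by a non-empty sum of terms $\pm\ln(1-\eta^z)$
with distinct $z$. The term with the smallest $z$ outweighs the rest, so the change is non-zero,
and it is at most $3\eta$ in absolute value.
Hence, for small $\eta$, ratios equal to $1$ move away from $1$,
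and all other ratios stay on the same side of $1$.
A ratio is formed from at most $2n$ input numbers, which gives the bound on $\log(1/\eta)$.

Let $X$ be supported in the new instance. Then every good is held by an agent who values it positively.
Given this, in either instance, $\lambda$ supports $X$ iff
$\lambda_b/\lambda_a \le v_a(o)/v_b(o)$ whenever $o$ is a good in $X_a$ with $v_b(o) > 0$
or $o$ is a chore in $X_b$. View each such constraint with $a \neq b$ as an arc from $a$ to $b$.
These are difference constraints on $\ln\lambda$, so they are infeasible iff
the bounds along some simple directed cycle have product less than $1$.
Such a directed cycle uses distinct items, so it is a cycle of ratio less than $1$.
If the old instance had one, so would the new instance.
\end{proof}

\begin{lemma}
\label{lem:enum}
For fixed $n$, all supported allocations of a non-degenerate instance
can be listed in polynomial time.
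\end{lemma}
\begin{proof}
The bid graph is constant on each face of the arrangement of the hyperplanes
$\lambda_i v_i(o) = \lambda_k v_k(o)$ in $\R^n_{>0}$. There are at most $n^2m$ hyperplanes
and the dimension is fixed, so the faces can be listed in polynomial time.
Since each bid graph is a forest, at most $n-1$ items have more than one top bidder.
So each face contributes at most $n^{n-1}$ allocations.
\end{proof}

\subsection{Leveled Allocations}

\begin{definition}
\label{defn:level}
An allocation $X$ is \emph{leveled at $L \in \R$} if $\one$ supports $X$
and every agent $i$ satisfies
\begin{align}
v_i(X_i) - \gamma_i(X_i) &\le w_iL \le v_i(X_i) + \delta_i(X_i)
    && \text{if } L < 0, \label{eq:neg}
\\ v_i(X_i) - \gamma_i(X_i) - \delta_i(C) &\le w_iL \le v_i(X_i) + \delta_i(X_i)
    && \text{if } L = 0, \label{eq:zero}
\\ v_i(X_i) - \gamma_i(X_i) - \delta_i(C) &\le w_iL \le v_i(X_i)
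    && \text{if } L > 0. \label{eq:pos}
\end{align}
\end{definition}

We interpolate between these three conditions using a parameter $t \in \R$.
Given $\lambda \in \R^n_{>0}$ and $t$, let $\theta := \min(1, t^+)$ and $L := t - \theta$.
Thus $L$ stays at $0$ while $\theta$ moves from $0$ to $1$.
Let $\kappa := \max_{c \in C} |p_c|$, with $\kappa := 0$ if $C = \emptyset$.
Since $|p_c| = \min_i \lambda_i|v_i(c)|$ for a chore $c$,
we have $\kappa \le \lambda_i\delta_i(C)$ for all $i$. For $S \subseteq M$, define
\begin{align*}
\lo_i(S) &:= \lambda_i v_i(S) - \lambda_i\gamma_i(S) - \theta\kappa,
\\ \hi_i(S) &:= \lambda_i v_i(S) + (1-\theta)\lambda_i\delta_i(S),
\\ f_i(S) &:= (\lo_i(S) - w_iL)^+ - (w_iL - \hi_i(S))^+.
\end{align*}
These are continuous in $(\lambda, t)$. Since $\lo_i(S) \le \lambda_i v_i(S) \le \hi_i(S)$,
the number $f_i(S)$ is positive iff $\lo_i(S) > w_iL$, and negative iff $\hi_i(S) < w_iL$.
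For a distribution $\mu$ over allocations, let $\bar f_i := \mathbb{E}_{Y \sim \mu}[f_i(Y_i)]$.

\begin{lemma}
\label{lem:fixed}
Suppose there are $n+1$ goods that all agents value positively.
Then there are $\lambda \in \R^n_{>0}$, $t \in \R$, and a distribution $\mu$
over allocations supported by $\lambda$, such that $\bar f_i = 0$ for all $i$.
\end{lemma}
\begin{proof}
Let $\nu > 0$ be the smallest value of any agent for any of these $n+1$ goods.
Let $V := \max_i \sum_o |v_i(o)|$, $W := \max_i w_i/\min_i w_i$, and $T := 4V/\min_i w_i$.
Choose $\eps \in (0, 1/n)$ such that $n(W+2)\eps V < \nu/n$.

Consider the compact convex set of triples $(\lambda, t, \mu)$ where $\sum_i \lambda_i = 1$,
all $\lambda_i \ge \eps$, $t \in [-T, T+1]$, and $\mu$ is any distribution over allocations.
Map $(\lambda, t, \mu)$ to the set of such triples $(\lambda', t', \mu')$ in which
\begin{enumerate}
\item $\lambda'$ minimizes $\sum_i \lambda'_i \bar f_i$,
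\item $t'$ maximizes $t' \sum_i \bar f_i$,
\item $\mu'$ maximizes $\mathbb{E}_{Y \sim \mu'}[\sum_i \lambda_i v_i(Y_i)]$.
\end{enumerate}
Each objective is linear, with coefficients that are continuous in $(\lambda, t, \mu)$.
So the map has non-empty convex values and a closed graph, and by Kakutani's theorem,
it has a fixed point $(\lambda, t, \mu)$. By the third condition,
every allocation with positive probability under $\mu$ is supported by $\lambda$.

We always have $|\lo_i(S)|, |\hi_i(S)| \le 3V$. If $\sum_i \bar f_i > 0$, then $t = T+1$ and $L = T$,
which makes every $f_i(S)$ negative. If $\sum_i \bar f_i < 0$, then $t = L = -T$,
which makes every $f_i(S)$ positive. Both are contradictions, so $\sum_i \bar f_i = 0$.

It remains to rule out that $\bar f_a > 0$ for some agent $a$.
In that case $\bar f_a > \min_i \bar f_i$, so $\lambda_a = \eps$. This has two consequences.
First, $\sum_{c \in C} |p_c| \le \eps V$. Second, $w_aL < \lo_a(S) \le \eps V$ for some $S$,
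so $w_iL \le W\eps V$ for all $i$.

Let $Y$ be any allocation supported by $\lambda$. Then $\lambda_iv_i(Y_i)$ is the total price of $Y_i$,
which is at least $-\eps V$. Hence $f_i(Y_i) \ge -(W+1)\eps V$ for all $i$.
Each of the $n+1$ goods has price at least $\nu/n$, since $\max_i \lambda_i \ge 1/n$,
and some agent $j$ holds two of them. So $\lo_j(Y_j) \ge \nu/n - 2\eps V$,
and $f_j(Y_j) \ge \nu/n - (W+2)\eps V$. Therefore
\[ \sum_i f_i(Y_i) \ge \nu/n - n(W+2)\eps V > 0. \]
Taking the expectation over $Y \sim \mu$ contradicts $\sum_i \bar f_i = 0$.
\end{proof}

We can round $\mu$ because a single item never flips the sign of $f_i$.

\begin{lemma}
\label{lem:nojump}
Suppose $S$ and $S'$ differ in exactly one item $o$, and $i$ is a top bidder for $o$.
Then we cannot have both $f_i(S) < 0$ and $f_i(S') > 0$.
\end{lemma}
\begin{proof}
It suffices to show that $\lo_i(S') \le \hi_i(S)$. This is clear if $v_i(S') \le v_i(S)$.
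Otherwise, there are two cases.

\textbf{Case 1}: $S' = S \cup \{o\}$ and $v_i(o) > 0$.
Then $\gamma_i(S') \ge v_i(o)$, so $\lo_i(S') \le \lambda_iv_i(S) \le \hi_i(S)$.

\textbf{Case 2}: $S' = S \setminus \{o\}$ and $v_i(o) < 0$.
Since $i$ is a top bidder, $o$ is a chore, and $|p_o| = \lambda_i|v_i(o)|$
is at most both $\kappa$ and $\lambda_i\delta_i(S)$. So
$\lo_i(S') \le \lambda_iv_i(S) + (1-\theta)|p_o| \le \hi_i(S)$.
\end{proof}

\begin{lemma}
\label{lem:level}
Suppose the instance is non-degenerate and has $n+1$ goods that all agents value positively.
Then there are $\lambda \in \R^n_{>0}$, $L \in \R$, and an allocation $X$ that is leveled at $L$
for the valuations $(\lambda_iv_i)_{i=1}^n$.
For fixed $n$, they can be found in polynomial time.
\end{lemma}
\begin{proof}
Take $(\lambda, t, \mu)$ from Lemma~\ref{lem:fixed}, and let $Y \sim \mu$.
Join agent $i$ to item $o$ if $\Pr[o \in Y_i] > 0$.
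This is a subgraph of the bid graph, so it is a forest, and it has no isolated item.
Root each tree at an agent. We process the agents from the top down.
When we process an agent, we assign each of her child items to one of that item's neighbors.

Consider agent $i$. Her parent item, if she has one, has already been assigned.
Let $\Scal$ be the family of bundles that she can still end up with.
Such a bundle contains the parent item iff it was assigned to her, all her child items
that are leaves, and an arbitrary subset of her other child items.
Let $\Scal'$ be the same family with the membership of the parent item reversed
($\Scal' := \emptyset$ if $i$ is a root). Then $Y_i \in \Scal \cup \Scal'$ with probability $1$.
Moreover, $\Pr[Y_i \in \Scal] > 0$, because a parent item has at least two neighbors
and so belongs to $Y_i$ with probability strictly between $0$ and $1$.

Suppose $f_i$ has no zero in $\Scal$. Any two sets in $\Scal$ are connected within $\Scal$
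by single-item changes, so by Lemma~\ref{lem:nojump}, $f_i$ has the same strict sign on all of $\Scal$.
Each set in $\Scal'$ differs from a set in $\Scal$ in one item,
so $f_i$ never has the opposite sign on $\Scal'$. Hence $\bar f_i \neq 0$, a contradiction.
So we can choose $X_i \in \Scal$ with $f_i(X_i) = 0$.
Each child item of $i$ outside $X_i$ is assigned to any one of its own children.

The resulting allocation $X$ is supported by $\lambda$,
and $\lo_i(X_i) \le w_iL \le \hi_i(X_i)$ for all $i$.
Since $\kappa \le \lambda_i\delta_i(C)$, the valuations $\lambda_iv_i$ satisfy
\eqref{eq:neg} if $t < 0$, \eqref{eq:zero} if $0 \le t \le 1$, and \eqref{eq:pos} if $t > 1$.

To compute a solution, list the supported allocations using Lemma~\ref{lem:enum}.
For a given allocation and a given sign of $L$, the required conditions are homogeneous
linear inequalities in $(\lambda, L)$. So we can impose $\lambda_i \ge 1$ for all $i$
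and one of $L \le -1$, $L = 0$, or $L \ge 1$, and solve three linear programs per allocation.
\end{proof}

\section{WEF1 Allocations from Leveled Equilibria}
\label{sec:wef1}

A leveled allocation need not be WEF1. One agent may be above the level by almost a good
while another is below it by almost a chore, and WEF1 lets us remove only one of these items.
We show how to repair this when the level is zero, negative, and positive.
Then we combine the three cases to prove the main theorem.

\subsection{Level Zero}

Here we adapt the treatment of instances with few chores in \cite{bobw,teh,lltz}
so that it starts from a given allocation. We need the following known fact
(\cite{cisz}; see also \cite[Section 3.1]{gs} and \cite[Lemma 3.4]{lltz}).
If all values are non-negative and every item is a good, then the weighted picking sequence,
in which an agent drops out once nothing of positive value to her remains,
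runs in polynomial time and outputs a WEF1 allocation
where every good is held by an agent who values it positively.

\begin{lemma}
\label{lem:zero}
Let $Y$ be an allocation with $v_i(Y_i) + \delta_i(Y_i) \ge 0$ for all $i$.
In polynomial time, we can find a WEF1 allocation $A$ such that
$v_i(A_i) \ge -\delta_i(C)$ for all $i$, and $v_i(A_i) \ge 0$ whenever $v_i(Y_i) \ge 0$.
\end{lemma}
\begin{proof}
Let $Q := \{i : v_i(Y_i) < 0\}$. Each $i \in Q$ has a chore $c_i \in Y_i$
with $v_i(Y_i \setminus \{c_i\}) \ge 0$. After these chores are set aside,
every non-empty bundle is a meta-good. Split these bundles into a family $\Bcal$
of irreducible meta-goods.

Suppose $v_k(c_j) + \sum_{B \in \Bcal} v_k(B)^+ \ge 0$ for some $j \in Q$ and $k \in [n]$.
Then merge $c_j$ with all $B \in \Bcal$ that have $v_k(B) > 0$, split the resulting meta-good
into irreducible ones, update $\Bcal$ accordingly, and delete $j$ from $Q$.
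After at most $n$ such steps,
\begin{equation}
\label{eq:maximal}
v_k(c_j) + \sum_{B \in \Bcal} v_k(B)^+ < 0 \quad\text{for all } j \in Q \text{ and } k \in [n].
\end{equation}

Now each $j \in Q$, in turn, takes $c_j$ and all remaining meta-goods that she values non-negatively.
Every leftover meta-good is negative for all agents in $Q$,
so it is non-negative for some agent outside $Q$.
If its highest value is $0$, give it to an agent who values it at $0$.
Distribute the rest among $[n] \setminus Q$ using the weighted picking sequence
with values $v_i(B)^+$. The resulting allocation $A$ satisfies the claimed lower bounds.

It remains to check WEF1 for each pair $(i, j)$. Agent $i$ values her own bundle non-negatively,
after removing $c_i$ if $i \in Q$. If $j \in Q$, then $v_i(A_j) < 0$ by \eqref{eq:maximal}.
If $i \in Q$ and $j \notin Q$, then $v_i(A_j) \le 0$.
If $i, j \notin Q$, then Lemma~\ref{lem:meta}(b) applies.
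\end{proof}

\subsection{Negative Level}

Let $X$ be leveled at $L_0 < 0$. We aim for an allocation $Y$ and a level $L \ge L_0$ such that
each agent reaches the level by dropping one chore, and nobody sees any bundle as being above the level.
To achieve this, we raise $L$ until some agent has to give up a chore,
and pass that chore to a bundle that is above the level.
If this is not enough to bring the bundle down, we pack the chore and the bundle's surplus
into a meta-good, and give it to the agent who values it most.

Algorithm~\ref{algo:neg} maintains a level $L$ and an allocation $Y$.
Each bundle $Y_i$ is the disjoint union of a set $D_i$ of agent $i$'s original chores,
a \emph{package} $P_i$, and a set $F_i$ containing at most one chore that was passed to her.
We use the following terms, always with respect to the current state.
\begin{itemize}
\item Agent $i$'s \emph{spare chore} $s_i$ is the chore in $F_i$ if $F_i \neq \emptyset$.
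    Otherwise, it is a chore in $D_i$ that she dislikes most.
\item Agent $i$'s \emph{height} is $h_i := v_i(Y_i \setminus \{s_i\})/w_i$.
\item Agent $j$ is \emph{exposed} if $v_k(Y_j) > w_jL$ for some agent $k$ (possibly $k = j$).
\end{itemize}

\begin{algorithm}[htb]
\caption{Given an allocation $X$ leveled at $L_0 < 0$, returns a WEF1 allocation.}
\label{algo:neg}
\begin{algorithmic}[1]
\State Set $L = L_0$, and $(D_i, P_i, F_i) = (X_i \cap C,\, X_i \setminus C,\, \emptyset)$ for all $i$.
\While{some agent is exposed}
    \If{some exposed agent $j$ has $F_j \neq \emptyset$} \Comment{pack}
        \State Let $D$ be an inclusion-minimal subset of $D_j$ with $v_j(D) \le w_jL$.
        \State Let $B = Y_j \setminus D$, and let $r$ be an agent maximizing $v_r(B)$.
        \State Set $(D_j, P_j, F_j) = (D, \emptyset, \emptyset)$, and then add $B$ to $P_r$.
    \Else
        \State Set $L = \min(0, h_1, \ldots, h_n)$. \Comment{raise}
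        \If{$L = 0$}
            \State \label{line:zero}\Return the allocation given by Lemma~\ref{lem:zero} for $Y$.
        \ElsIf{some agent $j$ is still exposed} \Comment{pass}
            \State Pick an agent $\ell$ with $h_\ell = L$, and move $s_\ell$ from $Y_\ell$ to $F_j$.
        \EndIf
    \EndIf
\EndWhile
\State \label{line:ret}\Return $Y$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:inv}
After the initialization and after each pack, raise, or pass step of Algorithm~\ref{algo:neg},
every agent $i$ satisfies the following:
\begin{enumerate}
\item[(I1)] $D_i \subseteq X_i \cap C$ and $v_i(D_i) \le w_iL$.
\item[(I2)] $v_i(P_i) \ge 0$, and $v_i(P_i) \ge v_k(P_i)$ for all $k$.
\item[(I3)] $h_i \ge L$.
\end{enumerate}
Moreover, no step decreases $L$ or increases the number of exposed agents.
\end{lemma}
\begin{proof}
While $L < 0$, (I1) implies $D_i \neq \emptyset$, so spare chores are well defined.
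(When $L$ becomes $0$, the bundles do not change.)
Also, (I1), (I2), and \eqref{eq:owner} imply that agent $i$ has the highest value
for $D_i \cup P_i$. Hence,
\begin{equation}
\label{eq:exposed}
\text{if } F_i = \emptyset, \text{ then } i \text{ is exposed iff } v_i(Y_i) > w_iL.
\end{equation}

\textbf{Initialization.}
Since $\one$ supports $X$, agent $i$ values every item in $P_i$ non-negatively.
With \eqref{eq:owner}, this gives (I2). It also gives $v_i(D_i) \le v_i(X_i) - \gamma_i(X_i)$.
So (I1) and (I3) follow from \eqref{eq:neg}.

\textbf{Pack.}
The set $D$ exists by (I1), and it is non-empty since $L < 0$.
Let $k$ be an agent with $v_k(Y_j) > w_jL$. By \eqref{eq:owner},
\[ v_r(B) \ge v_k(B) = v_k(Y_j) - v_k(D) > w_jL - v_j(D) \ge 0. \]
When $j$'s bundle is reset to $D$, she satisfies (I1) and (I2), she satisfies (I3)
by the minimality of $D$, and she is not exposed by \eqref{eq:exposed}.
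Adding $B$ to $P_r$ preserves (I2) by the choice of $r$, and it increases $h_r$.
This can expose only $r$, so the number of exposed agents does not increase.

\textbf{Raise.}
By (I3), $L$ does not decrease. So the invariants are preserved, and nobody becomes exposed.

\textbf{Pass.}
Agent $j$ was already exposed before the preceding raise, so $F_j = \emptyset$.
By \eqref{eq:exposed}, $h_j > v_j(Y_j)/w_j > L$, so $j \neq \ell$.
The new height of $j$ is the old value of $v_j(Y_j)/w_j$, so she still satisfies (I3).
After the step, $F_\ell = \emptyset$ and $v_\ell(Y_\ell) = w_\ell L$.
Since $v_\ell(P_\ell) \ge 0$, agent $\ell$ satisfies (I1).
So she has a new spare chore, and her new height exceeds $L$.
By \eqref{eq:exposed}, she is not exposed. Hence nobody becomes exposed in this step.
\end{proof}

\begin{lemma}
\label{lem:neg}
Algorithm~\ref{algo:neg} runs in polynomial time and returns a WEF1 allocation $A$
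with $v_i(A_i) \ge w_iL_0 - \delta_i(C)$ for all $i$.
\end{lemma}
\begin{proof}
Items never leave $\bigcup_i P_i$, and each pack step adds the chore in $F_j$ to this set.
So there are at most $m$ pack steps. After a pass step, either $j$ is no longer exposed
and the number of exposed agents has dropped, or the next step is a pack step.
By Lemma~\ref{lem:inv}, there are therefore at most $n + m$ pass steps.
Every iteration except possibly the last performs one of these two steps,
so the algorithm runs in polynomial time.

Suppose it returns on line~\ref{line:ret}. Nobody is exposed, so by (I3), for all $i$ and $j$,
\[ \frac{v_i(Y_i \setminus \{s_i\})}{w_i} \ge L \ge \frac{v_i(Y_j)}{w_j}. \]
Hence $Y$ is WEF1, and $v_i(Y_i) \ge w_iL + v_i(s_i) \ge w_iL_0 - \delta_i(C)$.

Suppose it returns on line~\ref{line:zero}. Then $v_i(Y_i) + \delta_i(Y_i) \ge w_ih_i \ge 0$
for all $i$, so Lemma~\ref{lem:zero} applies. It gives a WEF1 allocation $A$
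with $v_i(A_i) \ge -\delta_i(C) \ge w_iL_0 - \delta_i(C)$.
\end{proof}

\subsection{Positive Level}

When the level is positive, every bundle is a meta-good, so we can pass to an instance without chores.
We then need a WEF1 allocation of that instance in which everyone stays at or above the level.
We get it from a variant of the price-adjustment method of \cite{bkv,cisz},
analyzed with distance labels as in push-relabel flow algorithms.

\begin{lemma}
\label{lem:pos}
If $X$ is leveled at $L > 0$, then there is a WEF1 allocation $A$ with $v_i(A_i) \ge w_iL$
for all $i$. For fixed $n$, it can be found in polynomial time.
\end{lemma}
\begin{proof}
Split each $X_i$ into irreducible meta-goods, and call $i$ their \emph{owner}.
By \eqref{eq:owner}, the owner has the highest value for each of them, and this value is non-negative.
Those for which it is $0$ stay with their owners.
Treat each remaining meta-good $B$ as a single good of value $u_i(B) := v_i(B)^+$.
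In this new instance, $\one$ supports $X$, and $u_i(X_i) \ge w_iL$ by \eqref{eq:pos}.
A supported allocation gives each good to an agent who values it positively.
So by Lemma~\ref{lem:meta}(b), it suffices to find a supported WEF1 allocation $Y$
of the new instance with $u_i(Y_i) \ge w_iL$ for all $i$.

Call a pair $(\beta, Y)$ \emph{feasible} if $\beta \in (0, 1]^n$ supports $Y$
and $\beta_iu_i(Y_i) \ge w_iL$ for all $i$. Call $i$ \emph{tight} if equality holds.
The pair $(\one, X)$ is feasible. Since $L > 0$, the feasible vectors $\beta$ for each $Y$
form a compact set. So we can fix a $\beta$ that minimizes $\sum_i \beta_i$ over all feasible pairs.

For each $Y$ such that $(\beta, Y)$ is feasible, draw an arc from agent $j$ to agent $k$
if $k$ is a top bidder for some good in $Y_j$.
Let $\rho_Y(j)$ be the length of a shortest path from $j$ to a tight agent.
Such a path exists. Otherwise, the set $R$ of agents reachable from $j$ (including $j$)
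contains no tight agent, and it contains all top bidders for the goods held by its members.
Multiplying $\beta_k$ by the same factor slightly below $1$ for all $k \in R$
would then preserve feasibility, contradicting the choice of $\beta$.

Choose $Y$ to maximize $\sum_j \rho_Y(j)$, and subject to that, to minimize $\sum_j |Y_j|\rho_Y(j)$.
We claim that for each agent $j$,
\begin{equation}
\label{eq:pef1}
\beta_ju_j(Y_j \setminus \{B\}) \le w_jL \quad\text{for some } B \in Y_j.
\end{equation}
Suppose this fails for $j$. Since $Y_j \neq \emptyset$, agent $j$ is not tight.
So some $B \in Y_j$ has a top bidder $k$ with $\rho_Y(k) = \rho_Y(j) - 1$.
Move $B$ to $k$, and call the result $Y'$. Then $(\beta, Y')$ is feasible,
and neither $j$ nor $k$ is tight in $Y'$. So $\rho_Y$ vanishes on all tight agents of $Y'$.
Each new arc goes from $k$ to a top bidder $k'$ for $B$,
and $\rho_Y(k') \ge \rho_Y(j) - 1 = \rho_Y(k)$.
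So $\rho_Y$ drops by at most $1$ along every arc of $Y'$.
Hence $\rho_{Y'} \ge \rho_Y$, and the first criterion forces $\rho_{Y'} = \rho_Y$.
But then $Y'$ is better than $Y$ in the second criterion. This proves the claim.

For any $i$ and $j$, the good $B$ in \eqref{eq:pef1} satisfies
\[ \frac{\beta_iu_i(Y_j \setminus \{B\})}{w_j} \le \frac{\beta_ju_j(Y_j \setminus \{B\})}{w_j}
    \le L \le \frac{\beta_iu_i(Y_i)}{w_i}. \]
So $Y$ is WEF1. Since $\beta_i \le 1$, we also have $u_i(Y_i) \ge w_iL$.

To compute such an allocation, apply Lemma~\ref{lem:perturb} to $u$, where $Z$ consists of
the positive entries $u_i(B)$ such that $i$ is not the owner of $B$.
Every cycle uses such an entry. The pair $(\one, X)$ is still feasible,
so the argument above applies to the perturbed values,
and we can find a suitable allocation for them using Lemma~\ref{lem:enum}.
The perturbation only lowers values, so the lower bounds also hold for $u$.
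Any WEF1 inequality that fails for $u$ fails by a positive rational of polynomial bit length.
So for a small enough $\eta$ of polynomial bit length, the allocation is WEF1 for $u$ as well.
\end{proof}

\subsection{Combining the Cases}

\begin{theorem}
\label{thm:main}
Every mixed manna instance with additive valuations and positive entitlements
has an allocation that is WEF1 and fPO[1,1].
When the number of agents is fixed, such an allocation and its witness
can be computed in polynomial time.
\end{theorem}
\begin{proof}
First assume that the instance satisfies the hypotheses of Lemma~\ref{lem:level}.
After rescaling the valuations, we have an allocation $X$ leveled at some $L$.
It is supported, and hence fPO. In each case below, we get a WEF1 allocation $A$
that satisfies \eqref{eq:loss}.

\textbf{Case 1}: $L < 0$. By Lemma~\ref{lem:neg} and \eqref{eq:neg},
$v_i(A_i) \ge w_iL - \delta_i(C) \ge v_i(X_i) - \gamma_i(X_i) - \delta_i(C)$.

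\textbf{Case 2}: $L = 0$. By \eqref{eq:zero}, we can apply Lemma~\ref{lem:zero} to $X$.
If $v_i(X_i) \ge 0$, then $v_i(A_i) \ge 0 \ge v_i(X_i) - \gamma_i(X_i) - \delta_i(C)$.
Otherwise, $v_i(A_i) \ge -\delta_i(C) > v_i(X_i) - \delta_i(C)$.

\textbf{Case 3}: $L > 0$. By Lemma~\ref{lem:pos} and \eqref{eq:pos},
$v_i(A_i) \ge w_iL \ge v_i(X_i) - \gamma_i(X_i) - \delta_i(C)$.

Now consider an arbitrary instance. We can set the neutral items aside, and at the end give each one,
in both $A$ and $X$, to an agent who values it at $0$.
This increases nobody's envy, keeps $X$ supported, and does not affect \eqref{eq:loss}.
So assume there are no neutral items.

Add $n+1$ dummy goods, each of value $\eta_0 > 0$ to every agent.
Then apply Lemma~\ref{lem:perturb}, where $Z$ is the set of all non-zero entries.
The modified instance satisfies the hypotheses of Lemma~\ref{lem:level},
so it has a WEF1 allocation $A'$ with a supported witness $X'$.
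Delete the dummy goods from them to get $A$ and $X$.
By Lemma~\ref{lem:perturb}, $X'$ is also supported for the unperturbed values.
Hence so is $X$, and $X$ is fPO in the original instance.

As $A$ and $X$ range over all allocations of the original instance,
only finitely many inequalities occur in the definition of WEF1 and in \eqref{eq:loss}.
So there is a $\xi > 0$ such that each of them either holds or fails by at least $\xi$.
Choose $\eta_0$, and then $\eta$, so small that the dummy goods and the perturbation together
change each side of each inequality by less than $\xi/2$.
Here, removing a dummy good in a WEF1 comparison corresponds to removing nothing.
Then the inequalities satisfied by $A'$ and $X'$ carry over to $A$ and $X$.
So $A$ is WEF1 and fPO[1,1].

For rational input, scale the values and entitlements to integers. Then $\xi = 1/\max_i w_i^2$ works,
so $\eta_0$, $\eta$, and the modified instance have polynomial size.
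The running time follows from Lemmas~\ref{lem:level}, \ref{lem:zero}, \ref{lem:neg}, and~\ref{lem:pos}.
\end{proof}

\begin{corollary}
Every additive instance has a WEF1 allocation $A$ such that no fractional allocation
gives every agent $i$ a value greater than $v_i(A_i) + 2\max_{o \in M} |v_i(o)|$.
\end{corollary}
\begin{proof}
Such a fractional allocation would Pareto-dominate the witness in Theorem~\ref{thm:main}.
\end{proof}

\section{WWEF1+PO for Non-Negative Instances}
\label{sec:po}

Call an allocation \emph{non-negative} if every agent values her own bundle non-negatively,
and call an instance \emph{non-negative} if it has such an allocation.
A non-negative instance may contain any number of chores.
We show that it always has a WWEF1+PO allocation, and that PO cannot be replaced by fPO.

\subsection{Maximizing Nash Welfare}

For divisible mixed manna, maximizing Nash welfare over non-negative allocations
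was studied by Bogomolnaia et al.\ \cite{bmsy}.
We use the same rule for indivisible items, and apply the exchange argument of \cite{ckmpsw,cisz}
to irreducible meta-goods.

\begin{theorem}
\label{thm:po}
Every non-negative additive instance has a WWEF1+PO allocation.
If entitlements are equal, this allocation is EF1+PO.
\end{theorem}
\begin{proof}
Among non-negative allocations, choose $A$ to maximize the number of agents with positive value,
and subject to that, the product of $v_i(A_i)^{w_i}$ over these agents.
A Pareto improvement would be non-negative and better in this order. So $A$ is PO.

Suppose $i$ envies $j$. Then $v_i(A_j) > 0$, so we can split $A_j$ into irreducible meta-goods.
Each part $B$ has $v_j(B) \ge 0$, since otherwise moving $B$ to an agent who values it
non-negatively would be a Pareto improvement. Similarly, $v_i(B) > 0$ implies $v_j(B) > 0$.

Let $\Bcal$ be the non-empty family of parts that $i$ values positively. Let
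$a := v_i(A_i)$ and $s := \sum_{B \in \Bcal} v_i(B) \ge v_i(A_j)$.
Choose $B^* \in \Bcal$ minimizing $v_j(B^*)/v_i(B^*)$, and let $x := v_i(B^*)$.
Since $v_j(A_j) \ge \sum_{B \in \Bcal} v_j(B) > 0$, we have $v_j(B^*)/v_j(A_j) \le x/s$.
By Lemma~\ref{lem:meta}(a), some $g \in A_j$ has $v_i(g) \ge x$. So it suffices to prove
\begin{equation}
\label{eq:wwef}
\frac{s}{w_j} - \frac{a}{w_i} \le \frac{x}{\min(w_i, w_j)}.
\end{equation}
This is clear if $x = s$, so assume $x < s$. Then moving $B^*$ from $j$ to $i$
leaves both agents with positive value. By the choice of $A$, we get $a > 0$ and
$(1 + x/a)^{w_i}(1 - x/s)^{w_j} \le 1$. We now apply Bernoulli's inequality.

\textbf{Case 1}: $w_i \ge w_j$. Then
\[ 1 + \frac{w_ix}{w_ja} \le \Big(1 + \frac{x}{a}\Big)^{w_i/w_j} \le 1 + \frac{x}{s-x},
\quad\text{so}\quad \frac{s-x}{w_j} \le \frac{a}{w_i}. \]

\textbf{Case 2}: $w_i < w_j$. Then
\[ 1 - \frac{w_jx}{w_is} \le \Big(1 - \frac{x}{s}\Big)^{w_j/w_i} \le 1 - \frac{x}{a+x},
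\quad\text{so}\quad \frac{s}{w_j} \le \frac{a+x}{w_i}. \]
In both cases, \eqref{eq:wwef} holds.
\end{proof}

\subsection{A Hard Example for fPO}

The incompatibility of EF1 and fPO for three agents and four items is due to
Mackenzie and Suzuki \cite[Theorem 4.3]{ms}.
We give an explicit instance of the same size to show the limits of our two theorems.

\begin{example}
\label{ex:no-fpo}
Three agents with equal entitlements have the following values.
The instance is non-negative, since one agent can take everything.
\begin{center}
\begin{tabular}{ccccc}
\toprule & $g$ & $c$ & $d_1$ & $d_2$
\\ \midrule agent 1 & $20$ & $-8$ & $-2$ & $-2$
\\ agents 2 and 3 & $20$ & $-7$ & $-3$ & $-3$
\\ \bottomrule
\end{tabular}
\end{center}
Suppose $A$ is EF1+fPO. Every fPO allocation maximizes a positively weighted sum of values
(see, e.g., \cite[Proposition 2.5]{ms}), so some $\lambda$ supports $A$.
Let $j$ hold $g$. Everyone values $A_j$ positively,
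so EF1 forces $v_i(A_i) \ge v_i(A_j \setminus \{g\})$ for $i \neq j$.

If $j = 1$, then $\lambda_1 \ge \lambda_2$, so agent 1 is not a top bidder for $c$.
The holder of $c$ values her own bundle at $-7$ or less,
and $A_1 \setminus \{g\}$ at $-6$ or more. This violates EF1.

So by symmetry, assume $j = 2$. Then $\lambda_2 \ge \lambda_1$,
so agent 2 holds neither $d_1$ nor $d_2$.
She must hold $c$, or else EF1 fails for the holder of $d_1$. Hence $\lambda_3 \ge \lambda_2 \ge \lambda_1$,
so agent 3 holds neither $d_1$ nor $d_2$.
Then agent 1 has two chores and agent 3 has nothing, which violates EF1.

Thus PO cannot be replaced by fPO in Theorem~\ref{thm:po}.
Moreover, for every EF1 allocation $A$ and fPO allocation $X$, some agent has
$v_i(A_i) \le v_i(X_i) - 1$, since values are integers and $A$ is not fPO.
As $\gamma_i(X_i) + \delta_i(C) \le 28$, Theorem~\ref{thm:main} becomes false
if the loss allowed in \eqref{eq:loss} is multiplied by a constant less than $1/28$.
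\end{example}

\section{Conclusion and Open Problems}

WEF1 and fPO conflict for mixed manna once there are three agents,
but resolving the conflict never costs an agent more than one good and one chore,
however many agents there are and however unequal their entitlements.
We do not know whether a loss of a single item suffices.
We also do not know whether a constant loss can be achieved in polynomial time
when the number of agents is part of the input.

For non-negative instances, we obtained exact Pareto optimality with WWEF1.
It remains open whether these instances always have a WEF1+PO allocation
when entitlements are unequal.

\end{document}
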